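\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newcommand{\PP}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\begin{document}

\title{Half a bit of entropy: a phase transition in testing\\ random number generators with hidden states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many output bits are needed to reject an unknown random number generator that has $S$ hidden states and entropy at most $h<1$ per bit. Such a generator has about $S^2$ parameters, and the known redundancy bounds for universal codes give a test with $O(S^2)$ bits.

We prove that the answer changes at $h=1/2$. For $h<1/2$, order $S$ bits are necessary and sufficient, and the test runs in nearly linear time. If $h$ bounds the randomness that the generator consumes, the sample size is asymptotic to $S/(1-2h)$. For $h>1/2$, no test succeeds with $S^{h+1/2-\delta}$ bits, whatever its running time.

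We also locate the transition for very small significance levels. At level $2^{-S^\gamma}$, $0\le\gamma<1$, the critical entropy is $(1-\gamma)/(2-\gamma)$. Hence, for $h<1/2$ and samples of nearly linear length $n$, the best p-value that can be guaranteed satisfies $-\log\pi=n^{(1-2h)/(1-h)+o(1)}$.
\end{abstract}

\section{Introduction}

A random number generator (RNG) should deliver independent fair bits. In practice this is checked by batteries of tests \cite{TestU01,NIST}. The time for the check is limited, so one wants to know how many bits must be examined.

Ryabko \cite{R20,R22} showed that, for a stationary ergodic source of entropy $h$, the p-value $\pi$ of the most powerful test satisfies $-\frac1n\log\pi\to1-h$, and that tests based on universal codes attain this limit. From it he derived the estimate $n>-\log\alpha/(1-h)$ for the sample size at level $\alpha$, and a time-adaptive way of running a battery. The limit is taken with the source fixed, so it does not reflect the memory of the generator. Yet a device that cycles through a stored table of $S$ random bits has entropy zero, and its first $S$ bits are perfect.

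We study the sample size as a function of both entropy and memory. The generator is an arbitrary unknown device with $S$ states and internal noise, that is, a hidden Markov source. The stored table shows that about $S$ bits are necessary. The compression test of Ryabko and Monarev \cite{RM}, with the redundancy bound $O(S^2\log(n/S^2))$ of Han, Jiang and Wu \cite{HJW}, needs $O(S^2)$ bits. Gagie \cite{Gagie} proved a lower bound of order $2^{k/2}$ for Markov sources of order $k$. We know of no earlier determination of the order of the sample size for hidden Markov sources of a fixed positive entropy.

We find the critical entropy below which the sample size is linear in $S$ and above which it exceeds $S$ by a power of $S$. At a fixed significance level it is half a bit. Below the critical entropy, a simple battery that counts repeated words is optimal up to a constant factor. When entropy is measured by the randomness consumed, the battery also has the optimal constant.

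The upper bounds start from known ideas. Counting coincidences among overlapping words is a classical test \cite{MZ,TestU01}, and coincidences are optimal for testing uniformity from sparse independent samples \cite{Pan}. Words of length about $2\log n$ were recommended in \cite{RM}. Sharan, Kakade, Liang and Valiant \cite{SKLV} showed that windows of length $O(\log S)$ suffice to predict a hidden Markov source. We add a covering argument that needs no mixing assumption and loses no logarithmic factor.

For the lower bound we use a shift register whose state periodically jumps along an edge of a secret sparse graph. The graph is drawn from a planted distribution, as in the study of random constraint satisfaction \cite{AC}. As in the chi-squared method \cite{DHT}, the divergence is bounded one observation at a time. The main step, Lemma~\ref{l:cluster}, reduces the problem to finitely many patterns of reused edges.

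Section~2 states the results and Section~3 applies them to time-adaptive testing. Appendix~1 describes the battery, and Appendix~2 contains the proofs.

\section{Hypothesis testing for generators with finite memory}

\subsection{Notation}

Logarithms are binary, and $x_s^t=x_s\dots x_t$. The hypothesis $H_0$ says that $x_1^n$ has the uniform distribution $\mu_U$. A test, possibly randomized, has level $\alpha$ if it rejects $H_0$ with $\mu_U$-probability at most $\alpha$.

An \emph{$S$-state generator} consists of a set of at most $S$ states, an initial distribution, and probabilities $P(x,z'\mid z)$ of emitting the bit $x$ and moving from $z$ to $z'$. It produces a run $z_0,x_1,z_1,x_2,\dots$, of which only the bits are observed. Let $\nu$ be the law of the bits, and put
\[
I_n=-\log\nu(x_1^n),\qquad C_n=-\sum_{t=1}^n\log P(x_t,z_t\mid z_{t-1}).
\]
Thus $I_n$ is the information in the sample, and the \emph{cost} $C_n$ is the randomness consumed in producing it. For a stationary ergodic generator, $I_n/n$ tends to the Shannon entropy $h(\nu)$ \cite{CT}, and $C_n/n$ tends to a limit that is at least $h(\nu)$.

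Fix an error probability $\beta\in(0,1/2)$. Let $n_I=n_I(S,h,\alpha)$ be the least number such that, for every $n\ge n_I$, some test of level $\alpha$ on $n$ bits satisfies
\begin{equation}\label{e:def}
\Pr\{H_0\text{ is accepted and }I_n\le hn\}\le\beta\qquad\text{for every $S$-state generator.}
\end{equation}
Define $n_C$ in the same way with $C_n$ in place of $I_n$.

The entropy condition in (\ref{e:def}) is imposed on the sample because a generator of low entropy may behave as a fair coin for arbitrarily long periods. For a stationary generator,
$E I_n\le H(z_0)+H(x_1^n\mid z_0)\le\log S+nh(\nu)$.
So, by Markov's inequality, a test satisfying (\ref{e:def}) with $n\ge S$ has power at least $1-h(\nu)/h-\beta-o(1)$, however slowly the generator mixes.

All limits are taken as $S\to\infty$. The level $\alpha\le1/2$ may depend on $S$, and we assume that
\begin{equation}\label{e:level}
\log(1/\alpha)=S^{\gamma+o(1)}\quad\text{for a fixed }\gamma\in[0,1).
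\end{equation}
Put
\[
h_\gamma=\frac{1-\gamma}{2-\gamma}.
\]
A fixed level corresponds to $\gamma=0$ and $h_0=1/2$.

\subsection{The sample size and Shannon entropy}

\begin{theorem}\label{t:main}
Fix $h\in(0,1)$ and assume (\ref{e:level}).

i) If $h<h_\gamma$, then
\[
n_I=\Theta(S),\qquad n_C=(1+o(1))\,\frac{S}{1-h/h_\gamma}.
\]

ii) If $h>h_\gamma$, then there is $\kappa>1$ such that $n_I,n_C\ge S^\kappa$ for all large $S$. If $h>1/2$, this holds for every $\kappa<h+1/2$.

iii) If $h\ge h_\gamma$, then $n_I,n_C\le S^{\gamma/2+1/(2-2h)+o(1)}$.

All the upper bounds are attained by the battery of Appendix~1, which depends only on $n$ and $\alpha$.
\end{theorem}

The lower bounds are witnessed by stationary ergodic generators. Part ii) follows from a stronger statement.

\begin{theorem}\label{t:lower}
Let $h_\gamma<h<1$. There are $\kappa>1$ and, for every large $S$, a probability distribution on stationary ergodic $S$-state generators with $h(\nu)\le h$, such that the following holds for $S\le n\le\lceil S^\kappa\rceil$.

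i) Each of the generators satisfies $I_n\le hn$ and $C_n\le hn$ with probability $1-o(1)$.

ii) Every test of level $\alpha$ on $n$ bits rejects a generator drawn from this distribution with probability at most $\alpha+o(1)$.

If $h>1/2$, then any $\kappa\in(1,h+1/2)$ may be taken, and the averaged law of $x_1^n$ is within $o(1)$ of $\mu_U$ in total variation.
\end{theorem}

The value $1/2$ has a simple explanation. When $n$ is several times $S$, the generator returns to an earlier state about $n$ times. Each return reproduces the next $\ell$ bits with probability about $2^{-h\ell}$, so there are repeats of length $(\log n)/h$. Fair bits have repeats of length $2\log n$. These can mask the former only if $h\ge1/2$. Theorem~\ref{t:lower} shows that for $h>1/2$ every other trace of the generator can be masked too.

For example, fix $\alpha$. A generator that consumes $1/4$ of a bit per output bit is exposed by about $2S$ bits, and one that consumes $0.45$ by about $10S$ bits. Neither number can be lowered. At entropy $0.6$ the sample size lies between $S^{1.1-o(1)}$ and $S^{1.25+o(1)}$.

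\subsection{The p-value on short samples}

The inequality $h<h_\gamma$ is equivalent to $\gamma<(1-2h)/(1-h)$. Since $\beta$ is arbitrary, the two theorems give the following counterpart of the limit theorem of \cite{R20}.

\begin{corollary}\label{c:p}
Let $0<h<1/2$, $n/S\to\infty$, $n=S^{1+o(1)}$ and $0<\gamma<1$.

If $\gamma<(1-2h)/(1-h)$, the battery of level $2^{-n^\gamma}$ satisfies (\ref{e:def}) with $o(1)$ in place of $\beta$.

If $\gamma>(1-2h)/(1-h)$, then for every test of level $2^{-n^\gamma}$ the probability in (\ref{e:def}) is $1-o(1)$ for some stationary ergodic $S$-state generator.
\end{corollary}

In this sense the best guaranteed p-value satisfies $-\log\pi=n^{(1-2h)/(1-h)+o(1)}$.

\section{Time-adaptive tests}

In the scheme of \cite{R20}, the tests of a battery are first run on short sequences. Those with the largest values of $-\log\pi/n$ then receive the remaining time. Suppose that generating a bit takes at least one unit of time. Then any scheme with time budget $T$, however adaptive, is a test on the first $T$ bits. Since the battery of Appendix~1 runs in time $n(\log n)^{O(1)}$, the theorems give the following.

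\begin{claim}
Fix $\alpha$. If $h\le1/2$, the least time budget with which (\ref{e:def}) can be achieved is $S^{1+o(1)}$. If $h>1/2$ and $T\le S^{h+1/2-\delta}$ for a fixed $\delta>0$, then, for the random generator of Theorem~\ref{t:lower}, the whole record of any time-adaptive scheme has the same law as under $H_0$, up to $o(1)$ in total variation.
\end{claim}

The record includes the preliminary p-values, the tests selected and the final decision.

\emph{Comment.} On the samples of Corollary~\ref{c:p}, no test can guarantee that $-\log\pi/n$ stays away from zero, although the evidence against $H_0$ is overwhelming. A small value of this ratio at the preliminary stage therefore does not show that a test is weak.

\section{Conclusion}

Half a bit of entropy per output bit separates the generators that can be exposed in nearly linear time from those that can resist all tests for polynomially longer. Below this value nothing substantially improves on counting repeated words, although the generator may have far more parameters than there are observations.

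We have not determined the exponent of the sample size above the critical entropy. At a fixed level it lies between $h+1/2$ and $\min\{2,1/(2-2h)\}$. These bounds meet at $h=1/2$ and show that the exponent leaves the value $1$ with slope between $1$ and $2$. The leading constant of $n_I$ below the critical entropy also remains open.

\section{Appendix 1. A battery based on repeated words}

Given $n$ and $\alpha$, put
\[
M=\lceil\log(n/\alpha)\rceil,\qquad \ell=\lceil\log(n^2/M)\rceil,\qquad w_G=\lceil10\log G\rceil .
\]
We use the battery only for $n\ge S$. Then $M\le n^{\gamma+o(1)}$ and $\ell=\Theta(\log n)$.

\emph{The collision test.} Let $T$ be the number of $t\in[0,n-\ell]$ such that $x_{t+1}^{t+\ell}=x_{s+1}^{s+\ell}$ for some $0\le s<t$. Reject if $T\ge3\ell M$.

\emph{The lag tests.} For $2\le G<\ell$, let $T_G$ be the number of $t\in[G,n-w_G]$ such that $x_{t+1}^{t+w_G}=x_{t-G+1}^{t-G+w_G}$. Reject if $T_G\ge2nG^{-10}+w_GM$.

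The battery rejects if any of these tests does. The count $T$ is found by sorting, so the total time is $n(\log n)^{O(1)}$.

\begin{lemma}\label{l:mart}
Let $E_t$ be finitely many events, with $E_t$ determined by the run up to time $t+w$. Let $p_t$ be the conditional probability of $E_t$ given the run up to time $t$. Put $Y=\sum_t1_{E_t}$ and $\Lambda=\sum_tp_t$. Then
\[
\Pr\{Y\ge2\Lambda+wM\}\le e^{-M},\qquad \Pr\{Y\le\Lambda/2-wM\}\le e^{-M}.
\]
\end{lemma}

\begin{proof}
We have $1+(e-1)p\le e^{2p}$ and $1-(1-1/e)p\le e^{-p/2}$. So, when $t$ runs over one residue class modulo $w$, the exponentials of $\sum(1_{E_t}-2p_t)$ and of $\sum(p_t/2-1_{E_t})$ have expectation at most $1$. Average the exponents over the $w$ classes. By convexity, $e^{(Y-2\Lambda)/w}$ and $e^{(\Lambda/2-Y)/w}$ have expectation at most $1$. Now apply Markov's inequality.
\end{proof}

Let $\Lambda$ and $\Lambda_G$ be the sums of conditional probabilities that correspond to $T$ and $T_G$. Given $x_1^t$ and $s<t$, exactly one continuation makes the words starting after $s$ and after $t$ equal, even if they overlap. So under $H_0$ we have $\Lambda\le n^22^{-\ell}\le M$ and $\Lambda_G\le nG^{-10}$. By Lemma~\ref{l:mart}, the level of the battery is at most $\ell e^{-M}\le\alpha$.

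\section{Appendix 2. Proofs}

\subsection{The upper bounds of Theorem~\ref{t:main}}

Fix any $S$-state generator. By Lemma~\ref{l:mart}, outside an event of probability at most $\ell/n$, acceptance implies
\begin{equation}\label{e:acc}
T<3\ell M,\qquad \Lambda\le8\ell M,\qquad \Lambda_G\le4nG^{-10}+4w_GM\quad(2\le G<\ell).
\end{equation}
We consider only runs that satisfy (\ref{e:acc}). All estimates are uniform in the generator and in $n\ge S$. Below, $p_t$ refers to the collision test.

For a fixed $\theta<h_\gamma$ we have $2\theta+\gamma(1-\theta)<1$. Hence
\begin{equation}\label{e:few}
\#\{t:p_t\ge2^{-\theta\ell}\}\le8\ell M2^{\theta\ell}\le16\,\ell M^{1-\theta}n^{2\theta}=o(n).
\end{equation}

\begin{lemma}\label{l:cover}
Let $c_1,\dots,c_n\ge0$ and $\theta>0$. Suppose that for all but $F$ times $s\in[0,n)$ there is $j\in[1,n-s]$ with $c_{s+1}+\dots+c_{s+j}\ge\theta j$. Then $\sum_tc_t\ge\theta(n-F)$.
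\end{lemma}

\begin{proof}
Walk from $0$ to $n$, jumping from $s$ to $s+j$ if such a $j$ exists and stepping to $s+1$ otherwise. The jumps are disjoint and cover at least $n-F$ positions.
\end{proof}

\emph{The bound on $n_C$ in i).} Fix $\theta\in(h,h_\gamma)$ and let $c_t$ be the cost of step $t$. For all but $S+\ell$ times $s\in[0,n)$, the state $z_s$ recurs at some time $t\in(s,n-\ell]$. Take the first such $t$. The map $s\mapsto t$ is injective.

The steps in $(s,t]$ form a closed walk. Consider following this walk periodically, with the same output bits, for $\ell$ steps from time $t$. Doing so makes $x_{t+1}^{t+\ell}=x_{s+1}^{s+\ell}$. If these $\ell$ steps cost at most $\theta\ell$, then $p_t\ge2^{-\theta\ell}$. By (\ref{e:few}) this happens for $o(n)$ values of $s$.

Otherwise the $\ell$ steps cost more than $\theta\ell$. They consist of some full laps and an initial part of a lap, so either the lap or that part costs more than $\theta$ times its length. Both are intervals of the actual run that start at $s$. Lemma~\ref{l:cover} gives
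\[
C_n\ge\theta\,(n-S-o(n)).
\]
This exceeds $hn$ if $n\ge(1+\delta)S/(1-h/\theta)$ for a fixed $\delta>0$ and $S$ is large. Let $\theta\to h_\gamma$ and $\delta\to0$.

\medskip
\emph{The bound on $n_I$ in i).} Fix $h<\theta_1<\theta<h_\gamma$, and now let $c_t=-\log\nu(x_t\mid x_1^{t-1})$. Given the run up to time $s$, the next $w$ bits have the law $P(\cdot\mid z_s)$. Summing over words, we get
\begin{equation}\label{e:exc}
\Pr\bigl\{P(x_{s+1}^{s+w}\mid z_s)<2^{-(\theta-\theta_1)w}\,\nu(x_{s+1}^{s+w}\mid x_1^s)\bigr\}\le2^{-(\theta-\theta_1)w}.
\end{equation}
Put $\epsilon=(1-h/\theta_1)/4$. For a constant $G_0$, call $s$ exceptional if the event in (\ref{e:exc}) occurs for some $w\in[w_{G_0},n-s]$. Choose $G_0$ so large that $w_G\le G$ for $G\ge G_0$, that $\sum_{G\ge G_0}8G^{-5}\le\epsilon$, and that with probability at least $1-\beta/2$ at most $\epsilon n$ times are exceptional. The last condition can be met by (\ref{e:exc}) and Markov's inequality.

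For all but $G_0S+\ell$ times $s$, the state $z_s$ recurs at least $G_0$ times in $(s,n-\ell]$. Let $t$ be its $G_0$-th recurrence and let $G=t-s\ge G_0$. Again $s\mapsto t$ is injective. Put $w=\ell$ if $G\ge\ell$, and $w=w_G$ otherwise. Then $w\le G$, so the word $x_{s+1}^{s+w}$ is known at time $t$.

Suppose that $s$ is not exceptional and $c_{s+1}+\dots+c_{s+w}<\theta_1w$. Then this word has conditional probability at least $2^{-\theta w}$ of being repeated from time $t$. By (\ref{e:few}), there are $o(n)$ such $s$ with $G\ge\ell$. Since $\theta<1/2$, (\ref{e:acc}) shows that the number with $G<\ell$ is at most
\[
\sum_{G_0\le G<\ell}2^{\theta w_G}\Lambda_G\le\sum_{G_0\le G<\ell}2G^5\,(4nG^{-10}+4w_GM)\le\epsilon n+o(n).
\]
Lemma~\ref{l:cover} gives $I_n\ge\theta_1(n-G_0S-2\epsilon n-o(n))$. For $n\ge G_0S/\epsilon$ this exceeds $\theta_1(1-4\epsilon)n=hn$.

\medskip
\emph{Part iii).} Fix $h<\theta_1<\theta<1$ and cut the sample into blocks of length $\ell$. Call a block cheap if its probability, given the state at its start, is at least $2^{-\theta\ell}$. If $C_n\le hn$, then $\Omega(n/\ell)$ blocks are cheap. If $I_n\le hn$, then $\Omega(n/\ell)$ blocks have probability at least $2^{-\theta_1\ell}$ given the preceding bits. By (\ref{e:exc}) and Markov's inequality, with probability $1-o(1)$ all but $o(n/\ell)$ of these are cheap.

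Discard the blocks that repeat an earlier block. There are at most $T=o(n/\ell)$ of them. The remaining cheap blocks are distinct words, so each pair of them with the same starting state contributes at least $2^{-\theta\ell}$ to $\Lambda$.

Let $n\ge S^{\gamma/2+1/(2-2h)+\delta}$. Since $h\ge h_\gamma$, we have $n\ge S^{1+\delta}$, and by convexity there are $\Omega(n^2/(\ell^2S))$ such pairs. Now (\ref{e:acc}) gives $(n^2/M)^{1-\theta}=O(S\ell^3)$. This is false for large $S$ if $\theta$ is close enough to $h$. \qed

\subsection{Proof of Theorem~\ref{t:lower}}

\subsubsection*{Step 1. The generators}

A \emph{cell} is a pair $\omega=(q,x)$ of a hidden key $q$ and an output block $x\in\{0,1\}^g$. It has an entrance $\inn(\omega)$ and an exit $\out(\omega)$ in a set $V$ of size $K$. Every element of $V$ is the entrance of $D$ cells and the exit of $D$ cells. We use two models.

\emph{The plain model.} Here $V$ is the set of cells itself, $\inn(\omega)=\out(\omega)=\omega$, and $D=1$.

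\emph{The register model.} Let $g=2a$ and $A=2^a$, and fix an irreducible $f\in\mathbb F_2[u]$ of degree $a\ge2$. A key is a nonzero polynomial of degree less than $a$. Read the block $x=v_0y_0\dots v_{a-1}y_{a-1}$ as two polynomials $v=\sum v_iu^i$ and $y=\sum y_iu^i$. Define polynomials $p,p'$ of degree less than $a$ by
\begin{equation}\label{e:syl}
qv+fy=p+u^ap',
\end{equation}
and put $\inn(\omega)=(q,p)$ and $\out(\omega)=(q,p')$. Since $q$ and $f$ are coprime, the linear map $x\mapsto(p,p')$ is a bijection for each $q$. So we may identify cells with triples $(q,p,p')$, and $K=A(A-1)$, $D=A$.

Such a block can be produced while storing only $q$ and a register $b$ of $a$ bits. Start with $b=p$. At step $i$, emit a freely chosen bit $v_i$ and add $v_iq$ to $b$. Then emit $y_i=b(0)$ and replace $b$ by $(b+y_if)/u$. After $a$ steps, (\ref{e:syl}) holds with $p'=b$.

\medskip
Fix an integer $R$. A \emph{wiring} $W$ is a list of $R-1$ bipartite multigraphs from $V$ to $V$. Call it \emph{regular} if all degrees lie in $[B/2,2B]$, where $B$ is a parameter. A \emph{route} consists of cells $\omega_1,\dots,\omega_R$ and, for each $r<R$, an edge of the $r$-th graph from $\out(\omega_r)$ to $\inn(\omega_{r+1})$. Its output is the concatenation of its $R$ blocks.

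The generator of a regular wiring emits the outputs of independent uniformly chosen routes. In both models, routes are the paths of a layered multigraph with $K$ vertices for each output position. The uniform law on such paths is Markov. So this is a generator with at most $gRK$ states: the jump along an edge, or to the start of a new route, is merged with the last bit of a block. After unused states are deleted it is irreducible, and we start it from its stationary distribution.

In Step 4 we choose the parameters so that, for a constant $h'<h$,
\begin{equation}\label{e:par}
g=\Theta(\log K),\qquad K^{\Omega(1)}\le B\le K,\qquad \log(BD)=h'g .
\end{equation}
There are at most $K(2BD)^R$ routes. Take the constant $R$ so large that this number is at most $2^{h_1gR}$ for some constant $h_1<h$ and all large $K$. Then take the largest available $K$ with $gRK\le S$, so that $K=S^{1-o(1)}$.

A run of $n$ steps meets at most $n/(gR)+3$ routes. Hence $C_n\le h_1n+O(\log S)$ and $h(\nu)\le h_1$. With probability at least $1-1/S$ the initial state has probability at least $S^{-2}$, and then $I_n\le C_n+2\log S$. This proves part i).

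Put
\[
N=\lfloor K^{1-\delta}B\rfloor,\qquad \lambda=N/(KB)\le K^{-\delta},
\]
where the constant $\delta>0$ is so small that $N\ge K^{1+\Omega(1)}$. For $n\le N$, the first $n$ stationary bits are a window in the output of $N$ independent routes, at an independent random offset. So it suffices to prove the remaining assertions for the output of $N$ routes.

\subsubsection*{Step 2. The distribution of the wiring}

Given $N$ routes, let $\Gamma_r$ be the partition of $\{1,\dots,N\}$ according to the edge used in the $r$-th graph. Parallel edges count as different. Call $\Gamma=(\Gamma_1,\dots,\Gamma_{R-1})$ the \emph{pattern}. Its \emph{clusters} are the classes of the join $\Gamma_1\vee\dots\vee\Gamma_{R-1}$. Fix a constant $J$ with $N\lambda^J\to0$, and call the routes \emph{sparse} if no cluster has more than $J$ elements.

Let $\pi_0$ be the law of a wiring whose edge multiplicities are independent Poisson variables of mean $\rho=B/K$. Let $\PP$ be the law on pairs
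\[
(W,\ \text{a sparse $N$-tuple of routes of }W)
\]
that gives each pair probability proportional to $\pi_0(W)$. Given $W$, the routes are then independent and uniform, conditioned on being sparse.

There is a second description of $\PP$. For a partition $\Pi$, let $|\Pi|$ be the number of elements minus the number of classes, and put $t(\Gamma)=\sum_r|\Gamma_r|$. Call an array of cells $(\omega_{s,r})$ \emph{compatible} with $\Gamma$ if, for each $r<R$, both $\out(\omega_{s,r})$ and $\inn(\omega_{s,r+1})$ are constant as $s$ runs over a class of $\Gamma_r$.

Fix a sparse pattern and compatible cells. We must choose a different edge for each class, and the number of choices is a product of falling factorials of multiplicities. The Poisson probabilities satisfy
\[
m(m-1)\cdots(m-k+1)\,\mathrm{Poi}_\rho(m)=\rho^k\,\mathrm{Poi}_\rho(m-k).
\]
So, after summing over $W$, each class contributes a factor $\rho$, and the weight of the pattern and cells is proportional to $\rho^{-t(\Gamma)}$. For a pattern on any index set, define
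\[
m(\Gamma)=\rho^{-t(\Gamma)}\Pr\{\text{independent uniform cells are compatible with }\Gamma\}.
\]
On a single index, $m=1$. We obtain three facts.

\begin{itemize}
\item[(a)] The probability of a sparse pattern is proportional to the product of $m$ over its clusters.
\item[(b)] Given the pattern, the clusters are independent, and the cells of each are uniform subject to compatibility.
\item[(c)] Given the pattern and the cells, $W$ consists of one edge for each class together with an independent wiring of law $\pi_0$.
\end{itemize}

Compatibility only equates corresponding coordinates of different routes: whole cells in the plain model, and $q$, $p$ or $p'$ in the register model. Hence, given the pattern, the cells of any single route are independent and uniform.

It follows that $W$ is regular with probability $1-o(1)$. Indeed, by Chernoff's bound the Poisson part of every degree lies in $[B/2,3B/2]$ with probability $1-o(1)$. Given the pattern, the other part of a degree is a sum over clusters of independent variables in $[0,J]$. Its mean is at most $N/K=\lambda B$, so it exceeds $B/2$ with probability $e^{-\Omega(B)}$.

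A regular wiring has at least $KD^R(B/2)^{R-1}$ routes, and at most $D^R(2B)^{R-2}$ of them use a given edge. So a uniform route shares an edge with a given route with probability $O(1/(KB))$. A cluster with more than $J$ elements contains a tree on $J+1$ routes in which neighbours share an edge. Therefore $N$ independent routes fail to be sparse with probability $O(N^{J+1}(KB)^{-J})=O(N\lambda^J)=o(1)$.

We draw the generator from the $\PP$-law of $W$ conditioned on regularity. By the last two paragraphs, the averaged law of the output of $N$ independent routes is within $o(1)$, in total variation, of the $\PP$-law $\PP_X$ of the outputs $X=(X_1,\dots,X_N)$. It remains to bound the Kullback--Leibler divergence $\KL(\PP_X\|\mu_U)$.

\subsubsection*{Step 3. Reduction to a single cluster}

A \emph{shape} is a pattern on $\{1,\dots,j\}$, $2\le j\le J$, with a single cluster. There are $O(1)$ shapes. For $Y\subset\{1,\dots,j\}$, let $\psi_{\Gamma,Y}$ be the density of the outputs of the routes in $Y$ when the cells are uniform subject to compatibility. Densities, inner products and $L^2$ norms are taken with respect to the uniform probability measure. Put
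\[
N_\Gamma=N^jm(\Gamma),\qquad \sigma_\Gamma=N_\Gamma^2\,\max_{\#Y\ge2}\ N^{-\#Y}\|\psi_{\Gamma,Y}\|^2 .
\]
Roughly, $N_\Gamma$ is the number of clusters of this shape, and $\sigma_\Gamma$ is their squared signal-to-noise ratio.

\begin{lemma}\label{l:cluster}
$\KL(\PP_X\|\mu_U)=O(\log K)\sum_\Gamma\min(N_\Gamma,\sigma_\Gamma)$, where the sum is over shapes.
\end{lemma}

\begin{proof}
By the chain rule and exchangeability,
\begin{equation}\label{e:chain}
\KL(\PP_X\|\mu_U)\le N\bigl(gR-H(X_1\mid X_2,\dots,X_N)\bigr).
\end{equation}
Call a shape rare if $N_\Gamma\le\sigma_\Gamma$, and common otherwise. Let $\mathcal T$ be the union of the cluster of $1$ and all one-element clusters. We reveal $\mathcal T$ and whether the cluster of $1$ has a rare shape. This can only lower the conditional entropy in (\ref{e:chain}).

By (a), given $\mathcal T$, the cluster $\mathcal C\subset\mathcal T$ of $1$ and its pattern $\Gamma$ are chosen with probability proportional to $m(\Gamma)$. The normalizing sum is at least $1$, because $\mathcal C=\{1\}$ is allowed. So the shape is rare with probability at most $\sum_{\rm rare}N_\Gamma/N$. This case contributes at most $gR\sum_{\rm rare}N_\Gamma$ to (\ref{e:chain}).

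Consider the other case. By (a) and (b), the outputs outside $\mathcal T$ are independent of those in $\mathcal T$, and the latter have density
\[
F=\sum_{\mathcal C,\Gamma}w_{\mathcal C,\Gamma}\,\psi_{\Gamma,\mathcal C},\qquad \sum w_{\mathcal C,\Gamma}=1,\qquad 0\le w_{\mathcal C,\Gamma}\le m(\Gamma).
\]
Here $\mathcal C=\{1\}$ or $\Gamma$ is common. The conditional entropy of $X_1$ falls short of $gR$ by at most the divergence of $F$ from the uniform law. By Jensen's inequality, this divergence is at most $\log\|F\|^2\le(\|F\|^2-1)\log e$.

Expand $\|F\|^2$. For two terms with $\mathcal C\cap\mathcal C'=Y$, the inner product equals $\langle\psi_{\Gamma,Y},\psi_{\Gamma',Y}\rangle$. If $Y=\{1\}$, it equals $1$, since a single route has uniform output. For the other terms, the Cauchy--Schwarz inequality gives
\[
\|F\|^2-1\le\sum_{Y\ni1,\ 2\le\#Y\le J}\Bigl(\sum_{\mathcal C\supset Y,\ \Gamma\text{ common}}m(\Gamma)\,\|\psi_{\Gamma,Y}\|\Bigr)^2 .
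\]
Let $\#Y=i$. A shape on $j$ indices can be placed on a set containing $Y$ in $O(N^{j-i})$ ways. So the inner sum is $O(N^{-i/2})\sum_{\rm common}\sqrt{\sigma_\Gamma}$. There are at most $N^{i-1}$ such sets $Y$. Hence $\|F\|^2-1=O(1/N)\sum_{\rm common}\sigma_\Gamma$, and this case contributes $O(1)\sum_{\rm common}\sigma_\Gamma$ to (\ref{e:chain}).
\end{proof}

\subsubsection*{Step 4. Estimates for a shape}

Fix a shape on $j$ indices and a set $Y$ with $\#Y=i\ge2$. Let $\Gamma_0$ and $\Gamma_R$ be the trivial partition into singletons. Put $\Pi_r=\Gamma_{r-1}\vee\Gamma_r$ for $1\le r\le R$, and
\[
t=\sum_r|\Gamma_r|,\qquad \tau=\sum_r|\Pi_r|,\qquad d=t-(j-1),\qquad d'=\tau-t-(j-1).
\]
Let $t_Y$ and $\tau_Y$ be the same sums for the restrictions $\Gamma_r^Y$ and $\Pi_r^Y$ of the partitions to $Y$.

\begin{lemma}\label{l:rank}
We have $d\ge0$, $d'\ge0$, $t_Y\le i-1+d$ and $\tau_Y\le2(i-1)+d+d'$.
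\end{lemma}

\begin{proof}
The number $|\Pi|$ counts the edges of any forest whose components are the classes of $\Pi$. There is a single cluster, so $d\ge0$. Joining with $\Gamma_r$ causes at least as many mergers in a finer partition as in a coarser one. Therefore
\[
|\Pi_r|-|\Gamma_{r-1}|\ge|\Gamma_0\vee\dots\vee\Gamma_r|-|\Gamma_0\vee\dots\vee\Gamma_{r-1}| .
\]
Summing over $r$ gives $d'\ge0$.

Now take any family of partitions whose join has one class. For each member, extend a forest for its restriction to $Y$ to a forest for the whole partition. Together the added edges connect every index outside $Y$ to $Y$, so there are at least $j-i$ of them. Applied to the $\Gamma_r$, this gives $t_Y\le t-(j-i)$. Applied separately to the $\Pi_r$ with even $r$ and with odd $r$, it gives $\tau_Y\le\tau-2(j-i)$. These are the last two inequalities.
\end{proof}

\emph{The case $h>1/2$.} Use the register model with $B=A^{2h'-1}$, where $1/2<h'<h$. Then (\ref{e:par}) holds, and $N\ge A^2$ for large $K$.

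In the $r$-th cells, compatibility says that $q$ is constant on the classes of $\Pi_r$, $p$ on those of $\Gamma_{r-1}$, and $p'$ on those of $\Gamma_r$. Its probability over all $r$ is $(A-1)^{-\tau}A^{-2t}$. Hence
\begin{equation}\label{e:count}
N_\Gamma=N\lambda^{j-1}(AB)^{-d}(A-1)^{-d'}\le N\lambda(AB)^{-d}.
\end{equation}

Cells with different $r$ are independent, so $\psi_{\Gamma,Y}$ is the product of the densities $\psi_r$ of the $r$-th blocks. Put $k_r=|\Gamma^Y_{r-1}|+|\Gamma^Y_r|$. Given the keys, the $r$-th blocks of the routes in $Y$ are uniform on a subspace of codimension $ak_r$. Thus $\|\psi_r\|^2\le\max\psi_r\le A^{k_r}$.

We improve this bound when exactly one of $\Gamma^Y_{r-1}$ and $\Gamma^Y_r$ is nontrivial. Suppose first that it is $\Gamma^Y_{r-1}$. Let $Z(q,\bar q)$ be the number of blocks $x$ for which $p=0$ under both keys $q$ and $\bar q$. Then $Z\le A$. The norm $\|\psi_r\|^2$ is the mean, over two independent choices of the keys, of the inner product of the two conditional densities. A class of $\Gamma^Y_{r-1}$ with $k$ elements and keys $q,\bar q$ contributes to this inner product the factor
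\[
A^{2(k-1)}\bigl(Z(q,\bar q)/A^2\bigr)^{k-1}=Z(q,\bar q)^{k-1}.
\]
Bounding all factors $Z$ but one by $A$, we get $\|\psi_r\|^2\le A^{k_r-1}E\,Z(q,\bar q)$, where $q$ and $\bar q$ are independent uniform keys.

Since $f(0)=1$, the equation $p=0$ determines $y$ from $v$. So $Z$ is the number of $v$ with $(q-\bar q)v\equiv0\pmod{u^a}$. The number of pairs $(\Delta,v)$ of degree less than $a$ with $\Delta v\equiv0\pmod{u^a}$ is
\[
A+\sum_{k<a}2^{a-1-k}\,2^k\le(a+1)A.
\]
Each value of $q-\bar q$ has probability at most $2/A$, so $EZ\le2(a+1)$.

If the nontrivial partition is $\Gamma_r^Y$, argue with $p'$ in place of $p$. Since $\deg f=a$, the equation $p'=0$ also determines $y$ from $v$. The condition on $v$ is now $\deg((q-\bar q)v)<a$, and the number of pairs $(\Delta,v)$ is $A+\sum_{k<a}2^k2^{a-k}=(a+1)A$. In both cases,
\[
\|\psi_r\|^2\le2(a+1)A^{k_r-1}.
\]

If $t_Y\ge1$, this improvement applies to at least two values of $r$: the first with $\Gamma_r^Y$ nontrivial, and the one after the last. Since $\sum_rk_r=2t_Y$, Lemma~\ref{l:rank} gives
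\[
\|\psi_{\Gamma,Y}\|^2\le4(a+1)^2A^{2(i-2+d)}.
\]
This also holds if $t_Y=0$, when the density is $1$. Together with (\ref{e:count}) it yields
\[
\sigma_\Gamma\le4(a+1)^2\lambda^2B^{-2d}\max_{i\ge2}(A^2/N)^{i-2}\le4(a+1)^2\lambda^2 .
\]
By Lemma~\ref{l:cluster}, $\KL(\PP_X\|\mu_U)=O(K^{-2\delta}\log^3K)\to0$. By Pinsker's inequality the total variation distance tends to $0$ as well. Finally $N=S^{h'+1/2-\delta+o(1)}$, where $h'$ is arbitrarily close to $h$ and $\delta$ is arbitrarily small.

\medskip
\emph{The case $h_\gamma<h\le1/2$.} Here $\gamma>0$. Choose $h'\in(h_\gamma,h)$ and put $\gamma'=(1-2h')/(1-h')$, so that $0<\gamma'<\gamma$. Use the plain model with $K$ a power of two and
\[
g=\lfloor\tfrac14(\gamma-\gamma')\log K\rfloor,\qquad B=2^{h'g}.
\]
Then (\ref{e:par}) holds, and $2^{2g}\le K\le N\le K2^g$.

Compatibility now says that the $r$-th cells are equal on the classes of $\Pi_r$. It has probability $K^{-\tau}$, and $\|\psi_{\Gamma,Y}\|^2=2^{g\tau_Y}$. By Lemma~\ref{l:rank},
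\begin{align*}
N_\Gamma&=N\lambda^{j-1}B^{-d}K^{-d'}\le N\,2^{-h'gd},\\
\sigma_\Gamma&\le2^{2g}\,(2^g/B^2)^d\,(2^g/K^2)^{d'}\max_{i\ge2}(2^{2g}/N)^{i-2}\le2^{2g}\,2^{(1-2h')gd}.
\end{align*}
Since $h'\gamma'=(1-2h')(1-\gamma')$, the powers involving $d$ cancel in a geometric mean:
\[
\min(N_\Gamma,\sigma_\Gamma)\le N_\Gamma^{\gamma'}\sigma_\Gamma^{1-\gamma'}\le N^{\gamma'}2^{2g}\le K^{\gamma'}2^{3g}\le K^{\gamma-(\gamma-\gamma')/4}.
\]
By Lemma~\ref{l:cluster} and (\ref{e:level}), $\KL(\PP_X\|\mu_U)=o(\log(1/\alpha))$. By the data processing inequality, a test of level $\alpha$ rejects under $\PP_X$ with probability at most
\[
\frac{\KL(\PP_X\|\mu_U)+1}{\log(1/\alpha)}=o(1).
\]
Since $N\ge S^{1+\Omega(1)}$, Theorem~\ref{t:lower} follows, and with it part ii) of Theorem~\ref{t:main}. \qed

\subsection{The lower bounds in part i) of Theorem~\ref{t:main}}

We alternate the generator just constructed with a stored table. Let $h<h_\gamma$. Fix $\bar h\in(h_\gamma,1)$, $\varphi\in(0,h/\bar h)$ and a small $\epsilon>0$. Put
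\[
L=\lfloor\log S\rfloor,\qquad S_0=\lfloor S/L^2\rfloor,\qquad n_1=\frac{(1-\epsilon)S}{1-\varphi},\qquad n=\lfloor(1-\epsilon)n_1\rfloor .
\]
Draw a wiring as in the proof of Theorem~\ref{t:lower}, with $S_0$ and $\bar h$ in place of $S$ and $h$. Condition (\ref{e:level}) holds for $S_0$ too, and the corresponding number $N$ of routes satisfies $N/n\to\infty$.

Arrange $L$ sections in a ring. Each begins with a copy of the generator of this one wiring. After each route, a hidden coin decides whether to leave the copy. Its bias makes the mean time spent in the copy equal to $\varphi n_1/L$. On leaving, the device passes through a chain of $\lfloor(1-\varphi)n_1/L\rfloor$ states that emits a stored word, and then enters the next section. The stored words are drawn independently and uniformly. There are at most $LS_0+(1-\epsilon)S\le S$ states. The device is irreducible, and we start it from its stationary distribution.

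The timing of the routes and chains is independent of the wiring, the routes and the stored words. By the law of large numbers, with probability $1-o(1)$ the first $n$ steps pass through $(1-\epsilon+o(1))L$ sections and spend $(\varphi+o(1))n$ steps in the copies. The hidden coins then cost $o(n)$ in total, so $C_n\le(\varphi\bar h+o(1))n$. As in Step 1, it follows that $C_n\le hn$ and $I_n\le hn$ with probability $1-o(1)$. The same count over many turns of the ring gives $h(\nu)\le\varphi\bar h+o(1)<h$.

For such a timing no chain is visited twice. So the sample consists of distinct bits, at positions fixed by the timing, taken from the stored words and from the outputs of $N$ independent routes. If those outputs were uniform, the sample would be uniform. A test of level $\alpha$ for the sample therefore gives a randomized test of level $\alpha$ for the outputs of $N$ routes. By the proof of Theorem~\ref{t:lower}, it rejects with averaged probability at most $\alpha+o(1)$.

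Hence, for some generator, the probability of acceptance together with $I_n,C_n\le hn$ is at least $1-\alpha-o(1)>\beta$. Thus $n_I>n$ and $n_C>n$. Letting $\bar h\to h_\gamma$, $\varphi\to h/h_\gamma$ and $\epsilon\to0$ gives
\[
n_I,\ n_C\ge(1-o(1))\,\frac{S}{1-h/h_\gamma}.
\]
This completes the proof of Theorem~\ref{t:main}. \qed

\end{document}
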